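# Lower Bounds on the Cost of Computing the Minimax Meta-Converse of a Memoryless Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $n$ uses of a memoryless channel with at most $k$ input and $k$ output letters, the minimax meta-converse is a linear program of size $n^{O(k^2)}$. We determine how far this degree can be lowered when the input consists of the channel, the blocklength and the exact number of messages. For every large $k$, a deterministic algorithm that estimates the converse error probability, even within a factor $2^n$, needs time $n^{\Omega(k)}$. This bound uses no complexity assumption. A rounded program attains relative accuracy $\eta$ in time $n^{O(k)}$ times a polynomial in $1/\eta$ and the input length, so approximate evaluation has degree $\Theta(k)$. With unrestricted alphabets, comparing the converse with a threshold is EXP-complete. For exact evaluation, the randomized exponential time hypothesis excludes degree $o(k^2/\log k)$, even if an extra factor $2^{\mathrm{poly}(k)}$ is allowed. The transition probabilities of the hard channels depend on $n$.

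**Index Terms.** Finite blocklength, meta-converse, prior optimization, method of types, linear programming, computational complexity.

## I. Introduction

A finite-blocklength bound is useful to the extent that it can be evaluated. The minimax meta-converse of Polyanskiy, Poor and Verdú [1] is an optimization over all priors on input words, so its evaluation is an algorithmic problem in its own right.

Elkayam and Feder [2] ask when this value is computable. They derive it from the pairwise error probability as a linear program (LP), which agrees with the nonsignaling program of Matthews [3]. For a memoryless channel, permutation symmetry leaves one variable per joint type. The size is then a polynomial in $n$ of degree $|\mathcal X||\mathcal Y|-1$ [2, Prop. 21].

This degree is already 63 for an $8\times8$ channel, and one might hope to remove its dependence on the alphabets. At error probability zero this is possible: the bound reduces to a fractional packing number, which is multiplicative over channel uses [3], [4]. We show that at positive error probability it is impossible.

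### A. The Computational Problem

An *instance* is a channel $W:\mathcal X\to\mathcal Y$ with rational entries, a blocklength $n$ in unary, and a number of messages $M$ in binary. Its bit length is $L$, and $k$ bounds both alphabet sizes. The quantity to be computed is
$$\varepsilon^*=\min_{Q\in\mathcal P(\mathcal X^n)}F(Q;\log M),$$
where $F$ is the matched error spectrum of [2] for the product channel $W^n$. Formula (1) below can serve as its definition. An *estimate within a factor* $\rho$ is a rational number in $[\varepsilon^*/\rho,\rho\varepsilon^*]$.

Time is measured on multitape Turing machines. A polynomially equivalent model changes only the absolute constants.

### B. Contributions

1. **An unconditional lower bound on the degree (Sections III and IV).** For every large $k$, deterministic estimation within a factor $2^n$ needs time $n^{\Omega(k)}$ on instances of length $O_k(n)$ (Theorem 8). With unrestricted alphabets the threshold problem is EXP-complete (Theorem 9).

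2. **A matching program (Section II).** Relative accuracy $\eta$ is attainable in time $(n+1)^{O(k)}\mathrm{poly}(L/\eta)$ (Theorem 2).

3. **Near-optimality of the type reduction for exact values (Section V).** The program of [2] gives $\varepsilon^*$ exactly in time $L^{O(k^2)}$. Under the randomized exponential time hypothesis, time $2^{\mathrm{poly}(k)}L^{o(k^2/\log k)}$ does not suffice (Theorem 13).

### C. Relation to Prior Work

The type reduction goes back to Matthews [3], and Polyanskiy [5] studied the saddle point and its symmetries. We know of no published lower bound on the time needed to evaluate this converse for memoryless channels. Barman and Fawzi [6] proved hardness of approximating the success probability of the best *code* for an explicitly listed channel. In their setting the LP is the tractable relaxation. The total variation distance between products of nonidentical factors is #P-complete [7], but it can be approximated in polynomial time by discretizing likelihood ratios [8]. Theorem 2 uses the same kind of discretization, and Theorem 9 shows that no polynomial-time approximation exists for the minimax converse.

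Several ideas in our proofs come from elsewhere. Adachi, Iwata and Kasai [9] obtained unconditional polynomial lower bounds by combining games with diagonalization. Complementary variables appear in the P-completeness proof for packing LPs of Trevisan and Xhafa [10]. Gottesman and Irani [11] encode an input in the size of a translation-invariant system. We use a theorem of Goldwasser, Kalai and Rothblum [12] to keep the LP well conditioned. The packing number in Section II is an instance of the generalized sphere-packing bound [13]. Expressing bitwise operations through parities of binomial coefficients follows Jones and Matiyasevich [14]. Our main task is to realize such computations in a *product* channel whose alphabets stay fixed as the computation grows.

### D. Organization

Section II rewrites the converse, gives the rounded program and connects the converse to ball packing. Section III embeds games on types in memoryless channels. Sections IV and V prove the lower bounds, and Section VI concludes. Longer proofs are in the appendices. Throughout, a type is a vector of letter counts, $m(\tau)$ is the number of words of type $\tau$, and $z(S)=\sum_{x\in S}z(x)$.

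## II. The Converse as an Overflow Functional

This section expresses $\varepsilon^*$ as the least amount by which a mass distribution overfills the likelihood level sets. All later arguments start from this form.

### A. The overflow form

For $z\ge0$ on $\mathcal X^n$ and $y\in\mathcal Y^n$, put
$$E_y(z)=\int_0^\infty\big(z\{x:W^n(y|x)>t\}-1\big)^+dt,\qquad E(z)=\sum_yE_y(z).$$

**Lemma 1 (Overflow form).**
$$\varepsilon^*=\frac1M\min\{E(z):z\ge0,\ z(\mathcal X^n)=M\}.\tag{1}$$
Each $E_y$ is convex in $z$, and is monotone and positively homogeneous in the column $W^n(y|\cdot)$. Moreover,
$$|E_y(z)-E_y(z')|\le\sum_x|z(x)-z'(x)|\,W^n(y|x).\tag{2}$$

*Proof.* The water-filling formula [2, Lemma 24] states that
$$1-F(Q;\log M)=\sum_y\int_0^\infty\min\big\{1/M,\ Q\{x:W^n(y|x)>t\}\big\}\,dt.$$
Without the truncation at $1/M$, the right side equals one. Subtract and set $z=MQ$. The other properties are immediate from the definition of $E_y$. ∎

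### B. A rounded program

**Theorem 2 (Approximation with degree $O(k)$).** Let $1/\eta$ be a positive integer. There is an LP with
$$O\big((n+1)^{|\mathcal X|-1}+(n+1)^{|\mathcal Y|+1}L/\eta\big)$$
variables and constraints whose value $\tilde\varepsilon$ satisfies $\tilde\varepsilon\le\varepsilon^*\le(1+\eta)\tilde\varepsilon$. It can be constructed and solved in time $(n+1)^{O(k)}\mathrm{poly}(L/\eta)$.

*Proof.* Let $\theta=1+\eta/(2n)$. Round each positive entry $W(b|a)$ down to $\tilde W(b|a)=\theta^{-j(a,b)}$, where $j(a,b)$ is an integer between $0$ and $H=O(nL/\eta)$. Then $\tilde W^n\le W^n\le(1+\eta)\tilde W^n$. By monotonicity and homogeneity, the corresponding functionals satisfy $\tilde E\le E\le(1+\eta)\tilde E$.

Since $\tilde E$ is convex and permutation invariant, it has a minimizer that takes one value $z_\tau$ on each type class. For such $z$,
$$\tilde E(z)=\sum_\sigma m(\sigma)\sum_{l=0}^{nH}c_l\Big(\sum_\tau N(\sigma,l,\tau)z_\tau-1\Big)^+.$$
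Here $\sigma$ ranges over output types, $c_l=\theta^{-l}-\theta^{-l-1}$ for $l<nH$, and $c_{nH}=\theta^{-nH}$. The integer $N(\sigma,l,\tau)$ counts words $x$ of type $\tau$ with $\tilde W^n(y|x)\ge\theta^{-l}$, for a fixed $y$ of type $\sigma$. One auxiliary variable per positive part gives the LP.

Finally, $N(\sigma,l,\tau)$ is the sum over $l'\le l$ of the coefficients of $u^\tau v^{l'}$ in
$$\prod_b\Big(\sum_{a:W(b|a)>0}u_av^{j(a,b)}\Big)^{\sigma_b}.$$
This product can be expanded within the stated time. ∎

### C. Ball packing

Let $\mathcal Y=\mathcal X\sqcup\mathcal Y_1$, and give each input–output pair a cost $d$. A *plain* output $b\in\mathcal X$ has cost $0$ from input $b$ and infinite cost from every other input. A *special* output $b\in\mathcal Y_1$ has costs in $\{1,2,\dots\}\cup\{\infty\}$. Costs add over positions. For an integer radius $r$, define
$$B(y)=\{x:d(x,y)\le r\},\qquad \nu=\max\{z(\mathcal X^n):z\ge0,\ z(B(y))\le1\text{ for all }y\}.$$

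**Lemma 3 (From packings to channels).** Let $|\mathcal Y|\le k$ and $M\le k^n$. Put $\delta=(16k^3)^{-n}$ and $\varepsilon_0=k^n\delta^{r+1}$. Set $W(b|a)=\delta^{d(a,b)}$ for special $b$, and assign the remaining probability to the plain output $a$. Then $\nu\ge M$ implies $\varepsilon^*\le\varepsilon_0$, and $\nu\le M-1$ implies $\varepsilon^*\ge8^n\varepsilon_0$.

*Proof.* Since $W(a|a)\ge1/2$,
$$2^{-n}\delta^{d(x,y)}\le W^n(y|x)\le\delta^{d(x,y)}.$$
If $\nu\ge M$, take a feasible packing of mass $M$. For $t\ge\delta^{r+1}$ the level set in $E_y$ lies inside $B(y)$, so $E_y\le M\delta^{r+1}$. Summing over $y$ gives the first claim.

If $\nu\le M-1$, every $z$ of mass $M$ has a ball with $z(B(y))\ge M/\nu\ge1+1/M$. For $t<2^{-n}\delta^r$ the level set contains this ball. Hence $\varepsilon^*\ge2^{-n}\delta^r/M^2\ge8^n\varepsilon_0$. ∎

## III. Games on Types

This section builds a packing problem whose value reveals the outcome of a game. The game's memory is the type of $n-1$ input letters, and the remaining letter indexes the LP variables stored at that type.

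### A. The game

Let $A$ consist of $K\ge2$ disjoint pairs $\{a,\bar a\}$ of *tokens*, with $\bar{\bar a}=a$. Let $n=3Kh+1$ for an integer $h\ge1$. A *site* is the type $\tau$ of a word in $A^{n-1}$. It is *balanced* if $\tau_a+\tau_{\bar a}=3h$ for every $a$. When $\tau_a\ge1$, let $\tau^a$ be the site obtained by replacing one $a$ with $\bar a$. Define
$$\chi_a(\tau)=\mathbf 1\{\tau_{\bar a}\le2\tau_a+1\}.$$

**Definition 4 (Type game).** A type game has finitely many states, including a start state $q_0$. A position consists of a state and a site. Each state $q$ carries one of the following instructions.

- *Choose:* the player selects one of one or two successor states.
- *Toss:* a fair coin selects $q'$ or $q''$.
- *Test $a$:* go to $q'$ if $\chi_a(\tau)=1$, and to $q''$ otherwise.
- *Move $a$:* go to $(q',\tau^a)$ if $\tau_a\ge1$, and reject otherwise.
- *Accept* or *reject.*

Only moves change the site. We write $v(q,\tau)$ for the optimal acceptance probability, and $v_T(q,\tau)$ for the optimal probability of acceptance within $T$ steps.

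By inserting idle states, we assume that $q,q',q''$ are distinct in each instruction.

### B. Packing rules for the game

We introduce a set $U$ of *variables*. It contains every state $q$, a twin $\hat q$ of every state, and ten *guards* $g_{a,1},\dots,g_{a,10}$ for every token $a$.

A *block* is a set of two new letters. Each variable $u$ receives three blocks $P_u=\{u^+,u^-\}$, $P'_u$ and $P''_u$. Each token $a$ receives three blocks $O_a,O'_a,O''_a$. Let $C$ be the union of all blocks. Their number, $3(|U|+|A|)$, is even.

The unknowns are numbers $f(c;\tau)\ge0$, for $c\in C$ and sites $\tau$. Write $f(S;\tau)=\sum_{c\in S}f(c;\tau)$ and $u(\tau)=f(u^+;\tau)$. There are two kinds of constraints.

- A *site rule* $S\subseteq C$ requires $f(S;\tau)\le2$ at every site.
- A *shift rule* $(S,c,a)$, with $c\in S$, requires $f(S;\tau)+f(c;\tau^a)\le2$ whenever $\tau_a\ge1$. Its set $S$ is also imposed as a site rule.

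For each variable $u$, impose the site rules
$$P_u\cup P'_u,\qquad P_u\cup P''_u,\qquad P'_u\cup P''_u.\tag{3}$$
For each guard $g=g_{a,i}$, impose
$$(O_a\cup P_g,\ g^+,\ a),\qquad O'_a\cup P'_g\cup\{g^-\},\qquad O''_a\cup P'_g\cup\{g^-\}.\tag{4}$$
The remaining rules are listed below, with $g=g_{a,1}$. The last column gives their meaning when every $P$-block has mass one.

| State $q$ | Rules | Meaning |
|---|---|---|
| every state | $\{q^-,\hat q^+\}\cup P'_q$ and $\{q^+,\hat q^-\}\cup P'_q$ | $q=\hat q$ |
| choose, each successor $q'$ | $\{q^-,q'^+\}\cup P'_q$ | $q\ge q'$ |
| toss | $\{q^-,\hat q^-,q'^+,q''^+\}$ | $q+\hat q\ge q'+q''$ |
| test $a$ | $\{q^-,q'^+,g^+\}$ and $\{q^-,q''^+,g^-\}$ | $q\ge q'+g-1$ and $q\ge q''-g$ |
| move $a$ | $(\{q^-\}\cup P_{q'},\ q'^+,\ a)$ | $q(\tau)\ge q'(\tau^a)$ |
| accept | $\{q^-\}\cup P'_q\cup P''_q$ | $q\ge1$ |
| start | $\{q_0^+,\hat q_0^+\}\cup P'_{q_0}$ | $q_0+\hat q_0\le1$ |

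Site rules have at most five letters, and shift rules have at most four.

The rules are the same at every site and do not mention $\chi_a$. The tests enter through the multinomial weights in the objective
$$\Phi(f)=\sum_\tau m(\tau)f(C;\tau).$$
By (4), raising the guards of $a$ at $\tau$ makes room in two blocks at $\tau$ and removes room from one block at $\tau^{\bar a}$. The net gain is the integer
$$\gamma_a(\tau)=2m(\tau)-m(\tau^{\bar a})=m(\tau)\Big(2-\frac{\tau_{\bar a}}{\tau_a+1}\Big),\tag{5}$$
where $m(\tau^{\bar a})$ is read as zero if $\tau_{\bar a}=0$. This gain is positive exactly when $\chi_a(\tau)=1$. Define the target value
$$\Phi_0=(3|U|+|A|)\,|A|^{n-1}+\sum_{a\in A}\sum_\tau\gamma_a(\tau)^+.$$

**Lemma 5 (The rules decide the game).**

(a) If $v(q_0,\tau)\le1/2$ at every site, then some $f$ obeys the rules, gives every block mass at most one at every site, and has $\Phi(f)=\Phi_0$.

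(b) If $v_T(q_0,\tau)\ge2/3$ at some balanced site, where $1\le T<8^h/900$, then every $f$ obeying the rules has $\Phi(f)\le\Phi_0-2/n$.

*Proof.* For (a), assign the game values to the states. For (b), a nearly optimal $f$ has nearly full $P$-blocks and nearly correct guards. It then nearly dominates the game value, which violates the start rule. Appendix A gives the details. ∎

### C. Realizing the rules as balls

**Proposition 6 (From games to channels).** Given a type game with $s$ states and an integer $h\ge1$, one can compute in time $\mathrm{poly}(n,s)$ an instance with blocklength $n=3Kh+1$ and alphabets of size $O(K+s)$, together with a rational $\varepsilon_0>0$. Under hypothesis (a) of Lemma 5, $\varepsilon^*\le\varepsilon_0$. Under hypothesis (b), $\varepsilon^*\ge8^n\varepsilon_0$. For a fixed game, $L=O(n)$.

*Proof.* Take $\mathcal X=A\sqcup C$. Pair the blocks, so that $C$ is partitioned into four-letter sets, called *quads*. Number the tokens by $j(a)\in\{1,\dots,J\}$, where $J=2K$, and put
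$$r=20J,\qquad \alpha_a=10J+j(a),\qquad \beta_a=13J-j(a).$$
The special outputs are as follows. All unlisted costs are infinite.

| One output for each | Finite costs |
|---|---|
| token $a$ | $\alpha_a$ from $a$, and $\beta_a$ from $\bar a$ |
| site rule $S$ | $r$ from each letter of $S$ |
| shift rule $(S,c,a)$ | $r-\beta_a$ from $c$, and $r-\alpha_a$ from each letter of $S\setminus\{c\}$ |
| quad | $r/2$ from each of its letters |

*Step 1 (the balls).* Every special cost exceeds $7J>r/3$, so the center of a nonempty ball has at most two special letters. Plain letters fix the input at their positions. With one special letter, the free position ranges over a token pair, the set of a rule, or a quad.

With two special letters, a site-rule output cannot occur, and a token output can be combined only with a shift-rule output. The outputs of $(S,c,a)$ and of token $b$ give, in their two positions,
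$$\begin{cases}S\times\{b\},&j(b)<j(a),\\ (S\times\{a\})\cup\{(c,\bar a)\},&b=a,\\ \{c\}\times\{b,\bar b\},&j(b)>j(a).\end{cases}\tag{6}$$
The remaining combinations give products of two subsets of $C$, each of size at most four. In particular, every ball has at most 16 words.

*Step 2 (decomposition).* For a set $I$ of positions, let $\mathcal X_I$ be the set of words whose $C$-letters occupy exactly $I$. Each ball lies within one $\mathcal X_I$, so the packing problem splits: $\nu=\sum_I\nu_I$.

For $I=\emptyset$, balls have at most two words, and $\mathcal X_I$ can be partitioned into two-word balls. Thus $\nu_\emptyset=|A|^n/2$. For $|I|\ge2$, products of two quads partition $\mathcal X_I$ into 16-word balls, so $\nu_I=|\mathcal X_I|/16$. These parts contribute the integer
$$\nu'=\frac{|A|^n}2+\frac{|\mathcal X|^n-|A|^n-n|C||A|^{n-1}}{16}.$$

*Step 3 (one $C$-letter).* Let $|I|=1$. After averaging over permutations of the other positions, we may write the packing as $z=f(c;\tau)/2$, with total mass $\Phi(f)/2$. By Step 1 and (6), the ball constraints are the rules of Section III-B together with
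$$f(c;\tau)\le2,\qquad f(c;\tau)+f(c;\tau^b)\le2,\qquad f(\text{quad};\tau)\le2.$$
These additional constraints hold whenever all blocks have mass at most one. Put $M=\nu'+n\Phi_0/2$. Lemma 5 gives $\nu\ge M$ in case (a) and $\nu\le M-1$ in case (b).

*Step 4 (the instance).* For every token $a$,
$$\sum_\tau\gamma_a(\tau)^+=\sum_{i+j\le n-1}\frac{(n-1)!\,(|A|-2)^{n-1-i-j}}{i!\,j!\,(n-1-i-j)!}\Big(2-\frac j{i+1}\Big)^+.$$
This integer does not depend on $a$ and is computable in polynomial time. Since $|A|$ is even, $\Phi_0$ is even and $M$ is an integer. Also $\gamma_a\le2m$ gives $\Phi_0\le|C||A|^{n-1}/2$, so $M\le|\mathcal X|^n$. There are $O(K+s)$ letters and rules, and Lemma 3 completes the proof. ∎

## IV. The Unconditional Lower Bound

A type game with $O(K)$ states can verify a deterministic computation of length $h^{\Omega(K)}$. Encoding that computation gate by gate would allow LP errors to double at every gate. In a game of choices and coin tosses they only add, which is why Lemma 5 tolerates a long running time $T$.

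### A. Verifying a computation by a game

We use the following theorem of Goldwasser, Kalai and Rothblum [12]. *Every language in P has a public-coin interactive proof whose verifier runs in polynomial time and logarithmic space.* The verifier reads the prover's bits as they arrive. Members are accepted with probability at least $2/3$ for some prover, and nonmembers with probability at most $1/3$ for every prover.

A *register program* has finitely many nonnegative integer registers. Its instructions are increment, decrement, zero test, choose, toss, accept and reject.

**Lemma 7 (Simulation).**

(i) Let $\Lambda(\alpha,\beta)$ be a predicate on nonnegative integers that is decidable in time polynomial in $\alpha+\beta$. There are an integer $c\ge1$ and a register program which, started with $\alpha,\beta$ in two registers and zero in the others, halts within $(\alpha+\beta+2)^c$ steps. Its optimal acceptance probability is at least $2/3$ if $\Lambda$ holds, and at most $1/3$ otherwise.

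(ii) A type game has a deterministic initialization, with $O(K)$ states and $O(n)$ steps, that from any site either rejects or produces $K$ counters with range $\{0,\dots,h\}$, all set to zero. It does not reject from a balanced site. Incrementing a counter, decrementing it, and testing for either endpoint each take $O(1)$ states and steps.

*Proof.* (i) Apply the cited theorem to $\{0^\alpha1^\beta:\Lambda(\alpha,\beta)\}$. Since the coins are public, the prover's bits can be treated as the player's choices. The input head position is kept in a register. The work tape is a pair of stacks of logarithmic height, each stored as an integer of polynomial magnitude. Pushing and popping are multiplication and division by a constant, which take polynomially many register steps [15].

(ii) Fix a pair $\{a,\bar a\}$. Moves preserve $N=\tau_a+\tau_{\bar a}$. With $l=\lceil(N-1)/3\rceil$,
$$\chi_a=1\iff\tau_a\ge l,\qquad \chi_{\bar a}=1\iff\tau_a\le N-l.$$
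Decrease $\tau_a$ until $\chi_a=0$, and then increase it until $\chi_a=1$. If $N\le1$, this rejects. Otherwise it ends at $\tau_a=l\ge1$. We use $\tau_a-l$ as a counter with maximum $h'=N-2l$. Either endpoint is detected by stepping outward, testing and stepping back.

Checking the three residues of $N$ gives $|3h'-N|\le2$, with $h'=h$ when $N=3h$. Now increment all $K$ counters in lockstep, and reject unless their maxima agree. A common maximum $h'$ satisfies $|3Kh'-3Kh|\le2K$, so $h'=h$. Finally, reset the counters to zero. ∎

A group of $e$ counters, read as digits in base $h+1$, implements a register with values below $(h+1)^e$. Each register instruction then costs $O(e)$ states and $O(eh)$ steps.

### B. The degree must grow linearly

**Theorem 8 (Unconditional lower bound).** There are absolute constants $c_0>0$ and $k_0$ with the following property. For every $k\ge k_0$ there is a family of instances, with alphabets of size at most $k$ and length $O_k(n)$, on which no deterministic algorithm with running time $O(n^{c_0k})$ estimates $\varepsilon^*$ within a factor $2^n$.

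*Proof.* Fix a standard enumeration of Turing machines in which every machine has infinitely many indices. Let $\Lambda(\alpha,\beta)$ state that machine $\alpha$, on input $\alpha$, halts and rejects within $\beta$ steps. Take the register program and the constant $c$ from Lemma 7(i).

For an integer $D\ge1$, define a game $G_D$. It runs the initialization, loads
$$\alpha=h,\qquad \beta=(h+1)^D,$$
and runs the register program with $e=c(D+1)+1$ digits per register. Loading $\alpha$ means raising one digit to its maximum, and loading $\beta$ means setting one digit to one. For $h\ge2$ we have $\alpha+\beta+2\le(h+1)^{D+1}$, so no register overflows.

The game $G_D$ does not depend on $h$. It has $O(D)$ token pairs and $O(D)$ states, and it halts within $T=h^{O(D)}$ steps. For fixed $D$ and large $h$, therefore, $T<8^h/900$. If $\Lambda(h,(h+1)^D)$ is false, the value is at most $1/3$ from every site. If it is true, $v_T\ge2/3$ from every balanced site.

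Proposition 6 turns $(G_D,h)$ into an instance with $n=O(Dh)$ and alphabets of size at most $c_1D$, where $c_1$ is absolute. Choose $D=\lfloor k/c_1\rfloor$, and let the family consist of these instances for $h\ge2$. For large $h$, an estimate within a factor $2^n$ is at most $2^n\varepsilon_0$ if the predicate is false, and at least $4^n\varepsilon_0$ if it is true.

Suppose such estimates can be found in time $O(n^\kappa)$. Then some machine, on every large input $h$, accepts if $\Lambda(h,(h+1)^D)$ holds and rejects otherwise. It runs in time $O(h^{c_2(\kappa+1)})$, with $c_2$ absolute. If $c_2(\kappa+1)<D$, let $h$ be a sufficiently large index of this machine. On input $h$ it halts within $(h+1)^D$ steps, so it accepts exactly when it rejects. This contradiction gives $\kappa\ge D/c_2-1$, and the theorem follows. ∎

**Theorem 9 (EXP-completeness).** Given an instance with unrestricted alphabets and a rational $\varepsilon_0>0$, deciding whether $\varepsilon^*\le\varepsilon_0$ is EXP-complete. It remains EXP-hard under the promise that $\varepsilon^*\le\varepsilon_0$ or $\varepsilon^*\ge8^n\varepsilon_0$.

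*Proof.* The LP of [2, Thm. 19] for $W^n$ has exponential size, so the problem is in EXP.

Fix a language decided by a machine in time $2^{|w|^b}$. Let $\Lambda(\alpha,\beta)$ state that $\alpha$ has binary expansion $1w$ and that the machine rejects $w$ within $\beta$ steps. Given $w$, put $D=|w|^b+|w|+1$ and $h=D^2$. Construct the game as above, except that $\alpha$ is loaded by a sequence of doublings and increments written into the game.

The numbers of states and tokens, and the blocklength, are polynomial in $|w|$. Also $T=h^{O(D)}<8^h/900$ for all sufficiently long $w$. Proposition 6 is then the required polynomial-time reduction. ∎

**Remark 10 (Scope).** LPs are solvable in polynomial time, so Theorem 8 also excludes any LP reformulation that can be written down in time $f(k)L^{o(k)}$, whatever the function $f$. Both theorems are worst-case statements. The hard channels have transition probabilities exponentially small in $n$, and $M$ is specified exactly. Nothing is claimed about a single fixed channel, or about algorithms that may perturb $M$.

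## V. Exact Evaluation

The rounded program avoids enumerating joint types. This section shows that an exact algorithm can count solutions of an equation on joint types, and that this count encodes a formula with about $(k^2/\log k)\log n$ clauses.

A *counting instance* consists of an integer $p\times p$ matrix $w$, a sequence $j_1,\dots,j_{n-1}\in[p]$, and an integer $t$. Its answer is
$$\mathcal N=\#\Big\{(i_1,\dots,i_{n-1})\in[p]^{n-1}:\sum_lw(i_l,j_l)=t\Big\}.$$

**Lemma 11 (Exact values count words).** The number $\mathcal N$ can be recovered from $3(n+1)^{p+1}$ exact values of $\varepsilon^*$. The queried instances have blocklength $n$, $4p$ inputs, $12p+2$ outputs, and length polynomial in that of the counting instance. The additional time is $(n+1)^{O(p)}$ times a polynomial in that length.

*Proof.* A dominant component of the channel makes the uniform prior optimal. Weak components carry $w$ and $t$, and interpolation isolates their contribution. See Appendix B. ∎

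**Lemma 12 (Formulas as counting instances).** Let $\varphi$ be a 3-CNF formula with $\mu$ clauses, and let $\ell\le\mu$ be a power of two. Let $p$ be a multiple of four with $p^2\ge c_3(\mu/\ell)\log(2\mu)$, where $c_3$ is an absolute constant. In time $\mathrm{poly}(\mu,p,2^\ell)$ one can construct a positive integer $\Gamma$ and a counting instance with
$$n-1=p^2(2^\ell-1)/4$$
and integers of $\mathrm{poly}(p,\ell)$ bits, such that $\mathcal N/\Gamma$ is an integer with the same parity as the number of satisfying assignments to the variables of $\varphi$.

*Proof.* Four entries of a joint type perform one bitwise operation on $\ell$-bit words, and incorrect computations are counted an even number of times. See Appendix C. ∎

The *randomized exponential time hypothesis* (rETH) states that, for some $c>0$, no bounded-error algorithm decides 3-SAT on $v$ variables in time $O(2^{cv})$.

**Theorem 13 (The quadratic degree is nearly necessary).** Assume rETH. For no constant $b$ is there an algorithm that computes $\varepsilon^*$ exactly in time $2^{k^b}L^{o(k^2/\log k)}$.

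*Proof.* Suppose there is such an algorithm, with $b\ge1$, and put $\rho=1/(4b)$. Given a formula with $\mu$ clauses, apply Lemmas 12 and 11 with
$$\ell=\Theta(\mu^{1-2\rho}),\qquad p=\Theta\big(\mu^\rho\sqrt{\log\mu}\big).$$
Then $\log L=O(\ell)$, $k^2/\log k=\Theta(\mu^{2\rho})$ and $k^b=o(\mu)$. Each query therefore takes time $2^{o(\mu)}$. The number of queries and the remaining work are $2^{O(p\ell)}=2^{o(\mu)}$. We obtain the parity of the number of satisfying assignments in time $2^{o(\mu)}$.

For every $\zeta>0$, the sparsification lemma [16] writes a 3-CNF on $v$ variables, in time $2^{\zeta v}\mathrm{poly}(v)$, as a disjunction of at most $2^{\zeta v}$ 3-CNFs with $O_\zeta(v)$ clauses each. If the original formula has at most one solution, so does each of these, and parity decides satisfiability. Unique 3-SAT is thus solvable in time $O(2^{\zeta v})$ for every $\zeta>0$. By the isolation theorem of [17], the same then holds for 3-SAT with randomized algorithms, contradicting rETH. ∎

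## VI. Conclusion

*Approximate evaluation has degree $\Theta(k)$.* Rounding the channel lowers the degree of the type-reduced program from quadratic to linear in the alphabet size. In the worst case, no deterministic algorithm lowers it by more than a further constant factor.

*Exact evaluation is costlier under rETH.* Even with a factor $2^{\mathrm{poly}(k)}$ allowed, the degree of the type reduction is optimal to within a factor $O(\log k)$ for alphabets of comparable size.

We do not know whether that logarithm can be removed, or whether the achievability program of [2] obeys a similar unconditional lower bound.

## Appendix A. Proof of Lemma 5

Throughout, a term evaluated at $\tau^a$ is read as zero when $\tau_a=0$. For any function $g$ on sites, reindexing gives
$$\sum_\tau m(\tau)\big(2g(\tau)-g(\tau^a)\big)=\sum_\tau\gamma_a(\tau)g(\tau).\tag{7}$$

*Part (a).* Set $q(\tau)=\hat q(\tau)=v(q,\tau)$ and $g_{a,i}(\tau)=\chi_a(\tau)$. Put $f(u^-;\tau)=1-u(\tau)$, and give $P'_u$ and $P''_u$ mass one. Give $O'_a$ and $O''_a$ mass $\chi_a(\tau)$, and give $O_a$ mass $1-\chi_a(\tau^a)$.

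Rules (3) and (4) hold by inspection. The start rule holds by hypothesis. The other rules follow from $0\le v\le1$ and the one-step recursion for $v$. Since $\gamma_a\chi_a=\gamma_a^+$, identity (7) gives $\Phi(f)=\Phi_0$.

*Part (b), Step 1 (deficits).* Let $f$ obey the rules, and put
$$\Delta_u(\tau)=3-f(P_u\cup P'_u\cup P''_u;\tau).$$
Adding the three rules (3) shows that $\Delta_u\ge0$. Each of the three blocks has mass at least $1-\Delta_u$, because the other two have total mass at most two. Another use of (3) bounds each block's mass by $1+\Delta_u$.

*Step 2 (guards).* For $g=g_{a,i}$, the rules (4) give
$$f(O_a;\tau)\le1+\Delta_g(\tau)-g(\tau^a),\qquad f(O'_a;\tau),\ f(O''_a;\tau)\le g(\tau)+2\Delta_g(\tau).$$
By (7), these three blocks contribute at most
$$|A|^{n-1}+\sum_\tau\big(\gamma_ag+5m\Delta_g\big)$$
to $\Phi(f)$. At every site,
$$\gamma_ag\le\gamma_a^+-|\gamma_a|\,|g-\chi_a|+4m\Delta_g.$$
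This is immediate when $\gamma_a\le0$. When $\gamma_a>0$, use $g=1-|g-1|+2(g-1)^+$, together with $g\le1+\Delta_g$ and $\gamma_a\le2m$.

The resulting bound contains $9m\Delta_g$. Average it over the ten guards of $a$, sum over $a$, and add the contributions $\sum_\tau m(3-\Delta_u)$ of the $P$-blocks. This yields
$$\Phi(f)\le\Phi_0-\frac1{10}\sum_\tau\Big(m\sum_u\Delta_u+\sum_{a,i}|\gamma_a|\,|g_{a,i}-\chi_a|\Big).\tag{8}$$

*Step 3 (balanced sites).* Suppose that $\Phi(f)>\Phi_0-2/n$. At a balanced site, $\tau_{\bar a}\ne2\tau_a+2$, because $\tau_a+\tau_{\bar a}$ is divisible by three. Hence $|\gamma_a|\ge m/n$ by (5). Also $m\ge\binom{6h}{3h}\ge8^h$, since $K\ge2$. By (8), at every balanced site,
$$\Delta_u\le\xi\quad\text{and}\quad|g_{a,i}-\chi_a|\le\xi,\qquad\text{where }\xi=20\cdot8^{-h}.$$

*Step 4 (propagation).* At these sites, each $P$-block has mass at least $1-\xi$, and $f(u^-;\tau)\ge1-\xi-u(\tau)$. Substituting in the table gives the following inequalities.

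- Twins satisfy $|q-\hat q|\le2\xi$.
- A choose state satisfies $q\ge q'-2\xi$ for each successor.
- A toss state satisfies $q\ge(q'+q'')/2-2\xi$.
- A test state is at least its correct successor minus $3\xi$.
- A move state satisfies $q(\tau)\ge q'(\tau^a)-2\xi$.
- An accepting state satisfies $q\ge1-3\xi$.
- The start state satisfies $q_0\le1/2+3\xi/2$.

Moves preserve balance and all variables are nonnegative. Induction on $t$ therefore gives $q(\tau)\ge v_t(q,\tau)-3(t+1)\xi$ at every balanced site. At the site in hypothesis (b),
$$\tfrac23-3(T+1)\xi\le\tfrac12+\tfrac32\xi.$$
Since $T\ge1$, this implies $1\le45T\xi=900T\,8^{-h}$, contrary to the hypothesis. ∎

## Appendix B. Proof of Lemma 11

*Step 1 (random signs).* Let $B_0\ge1$ be an integer bounding $|t|$ and all $|w(i,j)|$. Add $nB_0$ to every entry of $w$, and add $(n-1)nB_0$ to $t$. This does not change $\mathcal N$. With the new values, put
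$$\Sigma=\sum_{l=1}^{n-1}\sigma_lw(I_l,j_l),$$
where the $I_l\in[p]$ and $\sigma_l\in\{\pm1\}$ are independent and uniform. The event $\Sigma=t$ forces all signs to be positive, so $\mathcal N=(2p)^{n-1}\mathbb P\{\Sigma=t\}$. Moreover,
$$2\,\mathbb P\{\Sigma=t\}=\mathbb E|\Sigma-t+1|-2\,\mathbb E|\Sigma-t|+\mathbb E|\Sigma-t-1|.$$
It suffices to compute $\mathbb E|\Sigma-t|$, for any given integer $t$, with $(n+1)^{p+1}$ queries. Let $B\ge1$ be an integer bounding the current $|t|$ and $|w(i,j)|$, and put $\delta=(2p)^{-n}/(4n^2B^2)$.

*Step 2 (the channel).* Take $\mathcal X=[p]\times\{\pm1\}\times\{0,1\}$ and $M=2^n$. The uniform vector of mass $M$ is $z_0\equiv(2p)^{-n}$.

Fix a set $H_0\subset\mathcal X$ of size $2p$, and letters $a_0\in H_0$ and $a_1\notin H_0$. The pairs $(a,a')\in H_0\times H_0^c$ with $a=a_0$ or $a'=a_1$ form a spanning tree of $\mathcal X$ of diameter three. Let $\mathcal H$ list $H_0$, the $4p-1$ sets $(H_0\setminus\{a\})\cup\{a'\}$ given by these pairs, and the complements of all these sets.

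The difference of two unit vectors is a signed sum of at most three differences of indicators from $\mathcal H$. Average the second unit vector over $H_0$. It follows that every unit vector is a combination of these indicators whose coefficients have absolute sum at most seven.

Define channels with disjoint output alphabets by
$$W_0(H|a)=\frac{\mathbf 1\{a\in H\}}{4p},\qquad W_*(s\,|\,i,\sigma,b)=\frac{1+\delta s\sigma t}2,$$
$$W_j(s,b'\,|\,i,\sigma,b)=\mathbf 1\{b'=b\}\,\frac{1+\delta s\sigma w(i,j)}2,$$
where $H\in\mathcal H$, $s\in\{\pm1\}$ and $j\in[p]$. Let $W$ be their mixture with weights $\lambda_0,\lambda_*,\lambda_1,\dots,\lambda_p$, subject to
$$1-\lambda_0\le(224p^2)^{-n}/(2n).\tag{9}$$

*Step 3 (the uniform prior is optimal).* Let $z$ have mass $M$, and identify $\mathbf H\in\mathcal H^n$ with the corresponding product set. We have $z_0(\mathbf H)=1$, and the average of $z(\mathbf H)$ over $\mathcal H^n$ is also one. These outputs therefore contribute
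$$\frac12\Big(\frac{\lambda_0}{4p}\Big)^n\sum_{\mathbf H}|(z-z_0)(\mathbf H)|$$
to $E(z)$, and zero to $E(z_0)$. Tensoring the representations of the unit vectors gives
$$\|z-z_0\|_1\le(28p)^n\sum_{\mathbf H}|(z-z_0)(\mathbf H)|.$$
Since $\lambda_0\ge1/2$, the contribution is at least $\frac12(224p^2)^{-n}\|z-z_0\|_1$. By (2), the total contribution of all other outputs changes by at most $n(1-\lambda_0)\|z-z_0\|_1$. Condition (9) gives $E(z)\ge E(z_0)$, so $M\varepsilon^*=E(z_0)$.

*Step 4 (interpolation).* By homogeneity in each column, $E(z_0)$ is a homogeneous polynomial of degree $n$ in the mixture weights. After division by $\lambda_0^n$, it is a polynomial in the $p+1$ ratios of the other weights to $\lambda_0$. Interpolate it on a grid of $(n+1)^{p+1}$ points satisfying (9). The points can be chosen with polynomial bit length.

Consider the coefficient of $\lambda_*\prod_l\lambda_{j_l}$. Each output contributing to it has a support of $z_0$-mass two. At a uniform point of that support, its likelihood with the mixture weights removed is distributed as $2^{-n}Z$, where
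$$Z=(1+\delta\sigma_0t)\prod_l\big(1+\delta\sigma_lw(I_l,j_l)\big)$$
and $\sigma_0$ is another independent sign. The coefficient is therefore a known positive multiple of
$$\Psi(Z)=\int_0^\infty\big(2\,\mathbb P\{Z>u\}-1\big)^+du.$$

*Step 5 (rounding).* The functional $\Psi$ is the mean of the lower half of a distribution, and it is 1-Lipschitz in the supremum norm. We have $|Z-1-\delta(\Sigma+\sigma_0t)|\le(\delta nB)^2$. Since $\Sigma$ and $\Sigma+\sigma_0t$ are symmetric,
$$\Big|\frac{1-\Psi(Z)}\delta-\mathbb E|\Sigma-t|\Big|\le\delta n^2B^2=\tfrac14(2p)^{-n}.$$
The expectation is an integer multiple of $(2p)^{-n}$, so rounding recovers it. ∎

## Appendix C. Proof of Lemma 12

*Step 1 (cells).* Put $N=2^\ell-1$. A *cell* is a quadruple $(m_1,m_2,m_3,m_4)$ of nonnegative integers with sum $N$. Its *weight* is $N!/(m_1!\,m_2!\,m_3!\,m_4!)$. By Kummer's theorem, the weight is odd exactly when the binary supports of the four numbers partition the $\ell$ bit positions.

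Cells of odd weight thus correspond bijectively to pairs of $\ell$-bit words $u=m_1+m_2$ and $u'=m_1+m_3$. In such a cell, $u\wedge u'=m_1$, $u\vee u'=m_1+m_2+m_3$ and $u\oplus u'=m_2+m_3$.

*Step 2 (a verifier on words).* Repeat clauses until their number is a power of two, and repeat literals until each clause has four. Let $V=O(\mu)$ be the number of literal occurrences. Record the value of the variable at each occurrence in an array $\omega\in\{0,1\}^V$, whose four quarters correspond to the four literal positions. Cut the array into $V/\ell$ words. Represent each of them by a cell whose second word is fixed to zero.

All clauses can be checked with $O(V/\ell)$ further cells. Apply the negations by exclusive-or with constants, take the disjunction across the quarters, and require each result to equal $N$.

The array comes from an assignment exactly when $\omega=\omega\circ\pi$, where $\pi$ cyclically permutes the occurrences of each variable. By the theorem of Beneš [18], $\pi$ is a product of $2\log_2V-1$ layers. Each layer exchanges some pairs of positions whose indices differ only in one bit $i$, fixed for that layer. After a layer, each word has the form
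$$(u\wedge c)+(u'\wedge c')\quad\text{if }2^i\ge\ell,$$
$$(u\wedge c)+2^{2^i}(u\wedge c')+2^{-2^i}(u\wedge c'')\quad\text{if }2^i<\ell,$$
where $u,u'$ are words from the previous layer and $c,c',c''$ are constant masks. A layer therefore needs at most $3V/\ell$ cells.

We obtain a linear system on $O((\mu/\ell)\log(2\mu))$ cells. It includes the equation that each cell sums to $N$, the equations connecting the cells, and the final checks. After denominators are cleared, its coefficients have $O(\ell)$ bits. Its solutions in which all weights are odd correspond bijectively to satisfying assignments.

*Step 3 (cells as a joint type).* Pad the system to $p^2/4$ cells by adding cells fixed to $(N,0,0,0)$. Arrange their entries as a $p\times p$ array $(m_{ij})$, with $p/4$ cells in each column. Let the sequence $(j_l)$ contain each column index $pN/4$ times. The number of words $(i_l)$ whose joint type with $(j_l)$ is a given solution equals
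$$\Gamma\prod_{\text{cells}}\text{weight},\qquad\text{where }\Gamma=\frac{((pN/4)!)^p}{(N!)^{p^2/4}}.$$

On any joint type, the residual of each of the $O(p^2)$ equations is bounded in absolute value by $2^{O(\ell)}n$. Multiply the equations by successive powers of an integer exceeding twice this bound, and add them. The result is a single equation $\sum_{i,j}w(i,j)m_{ij}=t$ with the same solutions among joint types. For this counting instance, $\mathcal N/\Gamma$ is the sum, over solutions, of the product of the cell weights. Its parity is that of the number of satisfying assignments. ∎
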